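\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\avg}{avgerr}
\DeclareMathOperator{\leak}{leak}
\DeclareMathOperator{\cost}{cost}
\newcommand{\Greedy}{\textsc{Greedy}}

\begin{document}

\title{Provable accuracy and privacy for data classification with private characteristics in monotone populations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An interview should establish whether a respondent is fit for some purpose without revealing a private characteristic. Pantoja, Rodr\'iguez, Rubio and Segura proved that deciding whether such an interview exists is NP-complete, and proposed heuristics without guarantees. We determine when interviews with vanishing error and leakage exist for two classes of populations with yes/no answers, and we show that a greedy rule finds them. Leakage is measured by the variance of the posterior probability of the private characteristic.

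In the first class, the answers are positively dependent (FKG lattice condition), fitness increases with a non-negatively weighted sum of the answers, and the probability of the private characteristic increases with the answers. Let $c$ be the covariance of the two characteristics. For every $\lambda>0$, the rule has error at most $\lambda$ on every branch and leakage at most $c/\lambda$, whatever the number of questions. This bound is optimal up to a factor of $8$. No mechanism has small error and small leakage unless $c$ is small, so in this class correlation is the only obstacle.

In the second class, the answers are independent with probabilities bounded away from $0$ and $1$, fitness is noise stable, and each answer pushes each characteristic in a fixed direction, which may differ between the two. Here the only obstacle is the overlap between the two vectors of regression coefficients.
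\end{abstract}

\section{Introduction}

An employer who never asks about religion may still learn it from the answers to many harmless questions. Leaving questions out protects the respondent, but it also makes the assessment less accurate. The designer of an interview therefore needs to know when both goals can be met, and which questions to ask in that case.

Pantoja, Rodr\'iguez, Rubio and Segura~\cite{PRRS} formalized this task as the \emph{data classification problem with private characteristics}. Given the distribution of a population, one seeks a decision tree that nearly determines the fitness of the respondent and keeps the probability of each private characteristic near its initial value. They proved that the problem is NP-complete, and they tested greedy and genetic heuristics. They also noted that a strong correlation between the two characteristics can rule out every solution.

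This leaves open what happens when the correlation is weak. A trusted party could see all the answers and announce only the fitness, which would disclose little. An interviewer, however, hears every answer on the way to the verdict. A full set of answers may determine the private characteristic even when that characteristic is almost independent of fitness.

We prove that, in a standard class of populations, weak correlation is enough. Assume that the yes/no answers are positively dependent, that fitness increases with a non-negatively weighted sum of them, and that the probability of the private characteristic increases with each of them. Consider the following rule:
\begin{quote}
\emph{Ask any question whose covariance with fitness, given the previous answers, is more than $\lambda$ times its covariance with the private characteristic. Stop when there is none.}
\end{quote}
If $c$ is the covariance of the two characteristics, then the resulting interview satisfies
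\[
\text{error on every branch}\le\lambda,\qquad \text{leakage}\le c/\lambda .
\]
Equivalently, if the mean fitness computed from the answers differs by $\Delta$ between the two private groups, then the interview explains at most a fraction $\Delta/\lambda$ of the variance of the private characteristic. The number of questions plays no role, and the rule does not need to know the weights.

An answer may also raise one characteristic and lower the other. Effects can then cancel in the covariance while remaining visible to the interviewer. We settle this case for independent answers with probabilities bounded away from $0$ and $1$, provided that each effect has a fixed direction and that fitness is noise stable. The deciding quantity is the sum, over all questions, of the absolute product of the two regression coefficients. The main step is a lower bound on the leakage of every adaptive interview.

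These results do not solve the NP-complete problem of~\cite{PRRS}. Besides restricting the population, they measure leakage on average over respondents, whereas~\cite{PRRS} requires both accuracy and privacy on every branch. We show that this double requirement can be infeasible in our first class however small $c$ is. When no answer is nearly determined by the others, either requirement can be imposed on every branch, and the other then fails only for a fraction of respondents that vanishes with $c$.

To our knowledge, these are the first performance guarantees for an efficient algorithm for this problem. Our contributions are:
(1) a tradeoff between error and leakage for positively dependent answers, tight up to a constant for weighted sums;
(2) a characterization of feasibility for independent answers with effects in either direction, under the conditions above;
(3) examples showing that adaptivity and some restriction on fitness are both necessary;
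and (4) a version of the algorithm that respects hard bounds for several private characteristics.

After reviewing related work, we define the problem in Section~\ref{sec:def}. Section~\ref{sec:analysis} presents the algorithm, the theorems and the ideas behind them. Section~\ref{sec:practice} deals with practical matters, and Section~\ref{sec:concl} concludes. The complete proofs are in the appendices, which are not needed in order to apply the algorithm.

\subsection{Related work}

\paragraph{Decision trees.} Minimizing the size of a decision tree is NP-hard~\cite{HR}, but greedy construction has provable accuracy for monotone targets under product distributions (see~\cite{BLMT}). The closest idea to our accuracy analysis is due to A.~Kalai~\cite{Kal}. He learns an increasing Lipschitz function of a linear score by using the fact that it correlates with the score, and hence with some attribute. Our Lemma~\ref{lem:score} is a scale-free inequality of this kind, which needs no Lipschitz condition. These works have no second characteristic to hide.

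\paragraph{Privacy-preserving release of data.} The privacy funnel~\cite{MSFM} and perfect privacy~\cite{RG} concern random mappings that keep information about one variable and suppress information about another. Optimizing the former is NP-hard~\cite{BV}. Such a mapping reads its whole input before releasing anything, so it acts as a trusted party. We compare our interviews with these stronger mechanisms in Theorem~\ref{thm:main}.

\paragraph{Correlation inequalities.} Increasing functions have non-negative covariance under product measures~\cite{Har} and under the lattice condition~\cite{FKG}. Talagrand~\cite{Tal} bounded this covariance from below, on the uniform cube, in terms of the quantity that we call the overlap (see also~\cite{KKM}). Writing a covariance as a sum of non-negative martingale terms is a known technique, used for instance by Eldan~\cite{Eld}. Gladkov~\cite{Gla} proves a form of Harris's inequality for decision trees. We use the technique to construct a tree that separates two weakly correlated functions.

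\paragraph{Noise sensitivity and revealment.} Benjamini, Kalai and Schramm~\cite{BKS} showed that a small sum of squared influences forces small low-degree Fourier weight, and Keller and Kindler~\cite{KK} sharpened this result. Our Lemma~\ref{lem:low} is a weighted variant, proved with the usual random splitting of the coordinates. Our Lemma~\ref{lem:drift} is an adaptive analogue of the level-two lemma of~\cite{Tal}. The inequalities of~\cite{OSSS,SS} show that a tree must read enough in order to learn a function. The first inequality of Theorem~\ref{thm:price} goes the other way: a tree that reads enough cannot avoid learning about a monotone function.

\section{Definition of the problem}\label{sec:def}

We start with an example in which adaptivity protects the respondent, and then give the definitions.

\subsection{Informal example}\label{sec:example}

A form lists $20{,}000$ skills, each held independently by one person in a hundred. Fitness depends on the number of skills, which is about $200\pm14$. The skills come in pairs, and a person belongs to a private group exactly when they hold both skills of some pair. About $63\%$ of the population does.

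A fixed questionnaire that estimates the number of skills well must contain most of the pairs, so it exposes most members of the group. An adaptive interviewer can instead ask for the first skill of each pair, and ask for the second only after a \emph{No}. About $100\pm10$ questions are skipped, and they contribute only about $1\pm1$ to the count. If $K$ questions are skipped, the final probability of membership is $1-0.99^K$, which is typically between $60\%$ and $67\%$.

This solution uses the pairs. Theorem~\ref{thm:main} shows that a good interview exists for every increasing private characteristic that is weakly correlated with this fitness, whatever its structure.

\subsection{Formal definition}

\begin{definition}[Instance and interview]
An \emph{instance} consists of a distribution $\mu$ of answer vectors $x\in\{0,1\}^n$ and two functions $f,s:\{0,1\}^n\to[0,1]$. Among people who answer $x$, a fraction $f(x)$ is fit and a fraction $s(x)$ has the private characteristic. We write $c=\Cov(f,s)$.

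A \emph{cell} is a set of positive probability obtained by fixing some answers. A subscript $C$ denotes conditioning on the cell $C$. An \emph{interview} is a decision tree whose nodes are cells. Each internal node asks a question whose answer is not yet determined. We write $T$ both for the interview and for the random leaf reached by the respondent.
\end{definition}

As in the decision problem of~\cite{PRRS}, the number of questions asked is not limited.

\begin{definition}[Error and leakage]
The \emph{error} of a cell is $\err(C)=\min_m\E_C|f-m|$. The \emph{average error} $\avg(T)$ is the expected error of the leaf. The \emph{leakage} is $\leak(T)=\Var(\E[s\mid T])$.
\end{definition}

If $f$ is Boolean, then $\err(C)$ is the probability that the majority verdict in $C$ is wrong. The \emph{goodness} maximized in~\cite{PRRS} is then one minus the largest error of a leaf. For fractional $f$, the error measures what is lost with respect to asking every question.

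Average error and leakage make sense for any \emph{mechanism}, that is, any finitely valued and possibly randomized function $T$ of the whole vector $x$.

\begin{definition}[Populations and scores]
The distribution $\mu$ is \emph{positively dependent} if
\[
\mu(x\wedge y)\,\mu(x\vee y)\ge\mu(x)\,\mu(y)\quad\text{for all }x,y,
\]
where $\wedge$ and $\vee$ are the coordinatewise minimum and maximum. It is \emph{$\beta$-balanced}, for $\beta>0$, if it has full support and each answer takes each value with probability at least $\beta$ given all the other answers.

A function is \emph{increasing} if it is non-decreasing in each answer. It is \emph{unate} if it becomes increasing after \emph{Yes} and \emph{No} are exchanged in some questions.

The fitness is a \emph{score of order $r$} if $f=\varphi(L)$, where $\varphi:\mathbb R\to[0,1]$ is non-decreasing and $L$ is a sum of increasing functions that each depend on at most $r$ answers.
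\end{definition}

Positive dependence, also called MTP$_2$, holds for independent answers and for ferromagnetic Ising models. It also holds in the monotone unidimensional latent trait models of educational testing~\cite{HoR}. Scores of order $1$ include threshold, logistic and probit rules with non-negative weights. Higher orders allow points to be awarded for combinations of answers.

\section{Analysis of the problem}\label{sec:analysis}

\subsection{Greedy algorithm}

The algorithm $\Greedy(g,\lambda)$ has a guide function $g$, usually $f$, and a parameter $\lambda>0$.

\begin{verbatim}
Greedy(g, lambda)
   C = whole population
   WHILE some question i has
         |Cov_C(g, x_i)| > lambda * |Cov_C(s, x_i)|
      ask any such question i
      C = members of C who give the answer received
   RETURN a median of f in C
\end{verbatim}

All our guarantees hold for every way of choosing among the eligible questions.

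\subsection{Positively dependent answers}

\begin{theorem}\label{thm:main}
Let $\mu$ be positively dependent, let $s$ be increasing, and let $f$ be a score of order $r$. If $r=1$, put $\kappa=1$. If $r\ge2$, assume that $\mu$ is $\beta$-balanced and put $\kappa=r\beta^{1-r}$.
\begin{enumerate}
\item[(a)] For every $\lambda>0$, the interview $T=\Greedy(f,\lambda)$ satisfies
\[
\err(C)\le\kappa\lambda\ \text{ for every leaf }C,\qquad \leak(T)\le c/\lambda .
\]
\item[(b)] Every mechanism $T$ satisfies $c\le\avg(T)+\frac12\sqrt{\leak(T)}$.
\end{enumerate}
\end{theorem}

The leakage bound treats $c$ as a budget. Each answer moves the posterior means of $f$ and $s$ in the same direction, and the expected sum of the products of these moves is at most $c$. The algorithm only accepts questions that move $f$ at least $\lambda$ times as much as $s$. Hence the expected sum of the squared moves of $s$ is at most $c/\lambda$.

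The error bound says that the algorithm cannot stop too early. For $r=1$, we add the stopping conditions with the weights of the score and obtain $\Cov_C(f,L)\le\lambda\Cov_C(s,L)$. However, the covariance of $f$ with its own score is at least $\err(C)$ times the covariance of any $[0,1]$-valued function with that score. This forces $\err(C)\le\lambda$.

\subsection{Independent answers with effects in either direction}

Now let the answers be independent, with $\Pr(x_i=1)=p_i\in[\beta,1-\beta]$. Put $\sigma_i=\sqrt{p_i(1-p_i)}$ and $\chi_i=(x_i-p_i)/\sigma_i$. The regression coefficient of a function $g$ on question $i$ is $\hat g(i)=\E[g\chi_i]$.

Let $W_d(g)$ be the least mean squared error of an approximation of $g$ by a polynomial of degree at most $d$. A family of functions is \emph{noise stable} if $W_d\to0$ uniformly over the family as $d\to\infty$. Linear threshold functions have $W_d=O(d^{-1/2})$ under every product distribution~\cite{Per,BOW}. By averaging thresholds, so does every non-decreasing $[0,1]$-valued function of a weighted sum with weights of any sign.

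We give question $i$ the fixed price $\hat s(i)^2$ and define
\[
\cost(T)=\sum_i\Pr(T\text{ asks }i)\,\hat s(i)^2 .
\]
An interviewer might hope to avoid this price by asking each question only when the earlier answers have made it harmless. The next theorem limits the possible saving to a logarithmic factor.

\begin{theorem}\label{thm:price}
Let the answers be independent and $\beta$-balanced, and let $s$ be unate. For every interview $T$ with leakage $\ell$ and every integer $d\ge1$,
\[
\cost(T)\le\frac9\beta\,\ell\ln\frac e\ell,
\qquad
\ell\le2W_d(s)+d\Big(\frac9\beta\Big)^{d}\sqrt{\cost(T)} .
\]
\end{theorem}

Here $\ell\ln(e/\ell)$ is read as $0$ when $\ell=0$. The reason for the first inequality is that answers which change the relevance of other questions to a unate function must themselves reveal something about that function.

Define the \emph{overlap} and the linear fit of $f$ by
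\[
\omega=\sum_i|\hat f(i)|\,|\hat s(i)|,\qquad \tilde f=\sum_i\hat f(i)\chi_i .
\]

\begin{theorem}\label{thm:overlap}
Let the answers be independent and $\beta$-balanced, let $f$ and $s$ be unate, and let $d\ge1$ be an integer.
\begin{enumerate}
\item[(a)] The interview $T=\Greedy(\tilde f,1)$ satisfies
\[
\leak(T)\le\omega,\qquad \avg(T)^2\le2W_d(f)+d(9/\beta)^d\sqrt\omega .
\]
\item[(b)] Every interview $T$ with leakage $\ell$ satisfies
\[
\omega\le\tfrac12\sqrt{\avg(T)}+\tfrac32\sqrt{\beta^{-1}\ell\ln(e/\ell)} .
\]
\item[(c)] If $f$ and $s$ are increasing, then $T=\Greedy(f,\lambda)$ satisfies
\[
\leak(T)\le c/\lambda,\qquad \avg(T)^2\le W_d(f)+d(9/\beta)^d\lambda .
\]
\end{enumerate}
\end{theorem}

For example, let $f$ be the majority of $n$ fair answers, and let $s$ be the majority after half of the answers are negated. Then $c\to0$, so a trusted party can announce $f$ with vanishing leakage. But $\omega\to1/(2\pi)$, so no interview has both vanishing error and vanishing leakage.

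\subsection{Limits of the guarantees}

\begin{proposition}\label{prop:limits}
There is a constant $\varepsilon_0>0$ such that the following hold.
\begin{enumerate}
\item[(a)] For all $0<\lambda\le1/4$ and $0<q\le1/25$, some instance of Theorem~\ref{thm:main} with $r=1$, $\E s=q$ and $0<c\le2\lambda q$ has the following property. Every interview with error at most $\lambda$ on all leaves has leakage at least $c/(8\lambda)$, and has a leaf $C$ with $\E_Cs>1/3$.
\item[(b)] There are instances of Theorem~\ref{thm:main} with $r=1$, independent answers and $c\to0$ in which every fixed questionnaire has average error or leakage at least $\varepsilon_0$.
\item[(c)] For all large $r$ divisible by $4$, there is an instance with fair independent answers, a Boolean score $f$ of order $r$, an increasing $s$, and $c,\omega\le r2^{-r/8}$, in which every interview has average error or leakage at least $\varepsilon_0$.
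\end{enumerate}
\end{proposition}

Part (a) shows that the bound $c/\lambda$ is optimal up to a factor of $8$. It also shows that accuracy and privacy cannot both be promised on every branch. Part (b) shows that adaptivity is necessary. Part (c) shows that $\kappa$ must grow exponentially with $r$, and that some condition such as noise stability is needed for general monotone fitness.

\subsection{Results of the analysis}

Call a sequence of instances \emph{solvable} if it admits interviews whose average error and leakage both tend to $0$.

\begin{corollary}
\begin{enumerate}
\item[(a)] A sequence of instances of Theorem~\ref{thm:main} with bounded $\kappa$ is solvable if and only if $c\to0$.
\item[(b)] A sequence of instances of Theorem~\ref{thm:overlap} with fixed $\beta$ and noise stable fitness functions is solvable if and only if $\omega\to0$.
\end{enumerate}
In both cases \Greedy{} provides the interviews.
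\end{corollary}

For (a), choose $\lambda\to0$ with $c/\lambda\to0$. For (b), let $d$ grow slowly. The converses are parts (b) of the two theorems.

The comparison with a trusted party is polynomial in the first class. If any mechanism has average error at most $\varepsilon$ and leakage at most $\varepsilon^2$, then $\Greedy(f,\sqrt\varepsilon)$ has error at most $\kappa\sqrt\varepsilon$ on every branch and leakage at most $\frac32\sqrt\varepsilon$.

\section{Practical resolution}\label{sec:practice}

Suppose that the population is a table of $N$ candidate types. Each question asked by \Greedy{} splits the remaining types, so the tree has fewer than $N$ internal nodes. It can be built with $O(nN^2)$ arithmetic operations.

For a population given by a model, only the branch followed by the respondent has to be computed. This takes $O(n^2)$ conditional covariances, and they need not be exact. The algorithm can also enforce privacy intervals like those of~\cite{PRRS}.

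\begin{corollary}\label{cor:practice}
Let $\mu$, $f$, $s$ and $\kappa$ be as in Theorem~\ref{thm:main}.
\begin{enumerate}
\item[(a)] Suppose that each $\Cov_C(f-\lambda s,x_i)$ is known within $\pm\tau$. Ask any undetermined question whose estimate exceeds $-\tau$, and stop when there is none. Then every leaf has error at most $\kappa\lambda$, and the leakage is at most $(c+2n\tau)/\lambda$.
\item[(b)] Let $s_1,\dots,s_P$ be increasing private characteristics, let $\varepsilon,\gamma>0$, and put
\[
\delta=\frac{\kappa P}{\varepsilon\gamma^2}\sum_j\Cov(f,s_j).
\]
Call a cell $C$ \emph{safe} if $|\E_Cs_j-\E s_j|\le\gamma$ for all $j$. A greedy interview has error at most $\varepsilon$ on every leaf, and visits only safe cells with probability at least $1-\delta$. If $\mu$ is $\beta$-balanced, then a truncation of it has only safe cells, and ends in a leaf of error at most $\varepsilon$ with probability at least $1-\delta/\beta$.
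\end{enumerate}
\end{corollary}

\section{Conclusions and future work}\label{sec:concl}

In each of the two classes studied here, one statistic of the population decides whether an interview can be both accurate and private. For increasing characteristics, positively dependent answers and scores with bounded $\kappa$, it is the covariance. For unate characteristics, balanced independent answers and noise stable fitness, it is the overlap. Both can be computed before any interview is designed, and a greedy rule succeeds when they are small.

Several cases remain open. We do not treat dependent answers together with effects in opposite directions, questions with more than two answers, or a limit on the length of the interview. For linear thresholds, the bound of Theorem~\ref{thm:overlap}(a) decays only as a power of $1/\log(1/\omega)$, and a polynomial rate would be more useful. Finally, our analysis is theoretical. Experiments are needed to see how the rule behaves on data that satisfy the assumptions only approximately.

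\appendix

\section{Proofs for positively dependent answers}

We use the FKG inequality~\cite{FKG}: under a positively dependent distribution, any two increasing functions have non-negative covariance. Fixing answers preserves positive dependence, so the inequality holds in every cell. We first prove three lemmas, and then Theorem~\ref{thm:main} and Corollary~\ref{cor:practice}.

\subsection{Auxiliary lemmas}

For an internal node $v$ with question $i(v)$, put
\[
D_v(g)=\Cov_v(g,x_{i(v)})\big/\sqrt{\Var_v(x_{i(v)})}.
\]

\begin{lemma}\label{lem:tree}
For every distribution, every interview and all functions $g,h$,
\[
\Cov\big(\E[g\mid T],\E[h\mid T]\big)=\sum_v\Pr(v)\,D_v(g)D_v(h).
\]
\end{lemma}
\begin{proof}
Let $\xi_v$ equal $(x_{i(v)}-\E_vx_{i(v)})/\sqrt{\Var_v(x_{i(v)})}$ on $v$, and $0$ elsewhere. Since the answer is binary, it changes the conditional mean of $g$ by $D_v(g)\xi_v$. Thus $\E[g\mid T]-\E g=\sum_vD_v(g)\xi_v$.

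If $u$ is a proper ancestor of $v$, then $\xi_u$ is constant on $v$, while $\xi_v$ has mean zero. Incomparable nodes are disjoint. So the functions $\xi_v$ are orthogonal, and $\E\xi_v^2=\Pr(v)$.
\end{proof}

\begin{lemma}\label{lem:score}
Let $f=\varphi(L)$ with $\varphi:\mathbb R\to[0,1]$ non-decreasing, let $s$ take values in $[0,1]$, and let $\eta\ge0$. In any cell $C$ of any distribution, $\Cov_C(f,L)\le\eta\Cov_C(s,L)$ implies $\err(C)\le\eta$.
\end{lemma}
\begin{proof}
We work conditionally on $C$ and shift $L$ to have mean zero. Put $M=\E\max(L,0)=\E\max(-L,0)$. If $M=0$, then $f$ is constant, so assume $M>0$. Clearly $\Cov(s,L)=\E[sL]\le M$.

For $u\in[0,1]$, let $A_u=\{f>u\}$ and $\pi_u=\Pr(A_u)$. We claim that
\[
\E[L;A_u]\ge\min(\pi_u,1-\pi_u)\,M .
\]
This is trivial if $\pi_u\in\{0,1\}$. Otherwise, $A_u$ is an upper level set of $L$, so it is contained in $\{L>0\}$ or contains it. In the first case, $\E[L\mid A_u]\ge\E[L\mid L>0]\ge M$. In the second, $\E[-L\mid A_u^c]\ge\E[-L\mid L\le0]\ge M$, and $\E[L;A_u]=\E[-L;A_u^c]$. This proves the claim.

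Let $m$ be a median of $f$. The minimum equals $1-\pi_u$ for $u<m$ and $\pi_u$ for $u\ge m$, so its integral over $[0,1]$ is $\E|f-m|$. Therefore
\[
\err(C)\,M\le\int_0^1\E[L;A_u]\,du=\Cov(f,L)\le\eta M .\qedhere
\]
\end{proof}

We write $x^{i\to b}$ for $x$ with answer $i$ replaced by $b$.

\begin{lemma}\label{lem:stop}
Under the assumptions of Theorem~\ref{thm:main}, if a cell $C$ satisfies $\Cov_C(f,x_i)\le\lambda\Cov_C(s,x_i)$ for all $i$, then $\err(C)\le\kappa\lambda$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:score}, it suffices to prove $\Cov_C(f,h)\le\kappa\lambda\Cov_C(s,h)$ for each summand $h$ of $L$. If $r=1$, then $h$ is a constant plus a non-negative multiple of one answer, and this is the hypothesis.

Let $r\ge2$. For each question $i$ not fixed in $C$, put
\[
w_i=\max_{x\in C}\big(h(x^{i\to1})-h(x^{i\to0})\big)\ge0 .
\]
At most $r$ of these numbers are non-zero. The function $\sum_iw_ix_i-h$ is increasing on $C$, so FKG gives
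\[
\Cov_C(f,h)\le\sum_iw_i\Cov_C(f,x_i)\le\lambda\sum_iw_i\Cov_C(s,x_i).
\]
It remains to show that $w_i\Cov_C(s,x_i)\le\beta^{1-r}\Cov_C(s,h)$ for each $i$.

Put $\theta=\E_C[h\mid x_i=1]-\E_C[h\mid x_i=0]$. By the law of total covariance and FKG in the two halves of $C$,
\[
\Cov_C(s,h)\ge\Cov_C\big(\E_C[s\mid x_i],\E_C[h\mid x_i]\big)=\theta\,\Cov_C(s,x_i).
\]
The function $h(x^{i\to1})$ is increasing, so by FKG its mean given $x_i=1$ is at least its mean given $x_i=0$. Hence
\[
\theta\ge\E_C\big[h(x^{i\to1})-h(x^{i\to0})\mid x_i=0\big]\ge\beta^{r-1}w_i .
\]
The last step holds because the difference is non-negative and equals $w_i$ for some setting of at most $r-1$ other answers. Since $\Cov_C(s,x_i)\ge0$, the required inequality follows.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

(a) Both $f$ and $s$ are increasing, so all the covariances tested by the algorithm are non-negative. Lemma~\ref{lem:stop} therefore applies at every leaf and gives the error bound.

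At every internal node, $0\le\lambda D_v(s)\le D_v(f)$. By Lemma~\ref{lem:tree}, the law of total covariance and FKG in the leaves,
\begin{equation}\label{eq:budget}
\lambda\leak(T)\le\sum_v\Pr(v)D_v(f)D_v(s)=c-\E\Cov(f,s\mid T)\le c .
\end{equation}
This argument does not require $f$ to be a score.

(b) For each value of $T$, let $m$ be a conditional median of $f$. Then
\[
\Cov(f,s\mid T)=\E\big[(f-m)(s-\E[s\mid T])\mid T\big]\le\E\big[|f-m|\mid T\big].
\]
Also, $\Cov(\E[f\mid T],\E[s\mid T])\le\frac12\sqrt{\leak(T)}$ by Cauchy--Schwarz and $\Var f\le\frac14$. The law of total covariance completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:practice}}

(a) At a leaf, every $\Cov_C(f-\lambda s,x_i)$ is at most $0$, so Lemma~\ref{lem:stop} applies. At an internal node $v$, this covariance exceeds $-2\tau$ for $i=i(v)$. Hence
\[
\lambda D_v(s)^2\le D_v(f)D_v(s)+2\tau\,\frac{\Cov_v(s,x_i)}{\Var_v(x_i)} .
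\]
The last fraction is a difference of two conditional means of $s$, so it is at most $1$. Now sum as in~\eqref{eq:budget}, using $\sum_v\Pr(v)\le n$.

(b) Put $\lambda=\varepsilon/(\kappa P)$, and ask $i$ whenever $\Cov_C(f,x_i)>\lambda\max_j\Cov_C(s_j,x_i)$. Let $\bar s$ be the average of the $s_j$. At a leaf, $\Cov_C(f,x_i)\le P\lambda\Cov_C(\bar s,x_i)$ for all $i$, so the error is at most $\varepsilon$ by Lemma~\ref{lem:stop}.

By~\eqref{eq:budget}, the leakage of $s_j$ is at most $\Cov(f,s_j)/\lambda$. Its successive conditional means form a martingale. Kolmogorov's maximal inequality and a union bound show that an unsafe cell is visited with probability at most $\delta$.

For the truncation, stop at the first node that has an unsafe child. These nodes are disjoint, and each has an unsafe child with at least a fraction $\beta$ of its probability. Their total probability is thus at most $\delta/\beta$. All other leaves are leaves of the original tree. \qed

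\section{Proofs for independent answers}

\subsection{Preliminaries}

We use the orthonormal expansion $g=\sum_V\hat g(V)\prod_{i\in V}\chi_i$, and write $g^{\le d}$ for its part of degree at most $d$. Thus $W_d(g)=\|g-g^{\le d}\|_2^2$. Put
\[
\partial_ig=\sigma_i\big(g(x^{i\to1})-g(x^{i\to0})\big)=\sum_{V\ni i}\hat g(V)\prod_{j\in V\setminus\{i\}}\chi_j .
\]
If $g$ is unate, then $\partial_ig$ has constant sign. If $i$ is not fixed in $C$, then $\Cov_C(g,x_i)=\sigma_i\E_C\partial_ig$. In particular, $D_v(g)=\E_v\partial_{i(v)}g$.

We need the hypercontractive inequality in the following form~\cite[Chapter 10]{OD}. With $B=3/\sqrt\beta$, every polynomial $h$ of degree at most $m$ satisfies
\begin{equation}\label{eq:hyper}
\|h\|_4^2\le B^m\|h\|_2^2 .
\end{equation}

Fix an interview $T$, and let $R_i$ be the event that it asks $i$. Let $T_i$ be the interview that follows $T$ but stops just before asking $i$, and put $g^{(i)}=\E[\partial_ig\mid T_i]$. Then $\E g^{(i)}=\hat g(i)$, and Lemma~\ref{lem:tree} gives
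\begin{equation}\label{eq:asked}
\Var(\E[g\mid T])=\sum_i\E[(g^{(i)})^2;R_i].
\end{equation}
Parseval's identity gives $\sum_i(\E\partial_ig)^2\le\Var g\le\sum_i\E(\partial_ig)^2$. Applying this in each leaf, we obtain
\begin{equation}\label{eq:unasked}
\sum_i\E[(g^{(i)})^2;R_i^c]\le\E\Var(g\mid T)\le\sum_i\E[(\partial_ig)^2;R_i^c].
\end{equation}
Finally, $\err(C)^2\le\Var_Cf\le\err(C)$ because $f$ takes values in $[0,1]$. Hence
\begin{equation}\label{eq:errvar}
\avg(T)^2\le\E\Var(f\mid T)\le\avg(T).
\end{equation}

\subsection{Auxiliary lemmas}

\begin{lemma}\label{lem:low}
Let $g:\{0,1\}^n\to[0,1]$ be unate and let $h=g^{\le d}$. For all numbers $t_i\ge0$ and all events $E_i$,
\begin{align}
\sum_it_i\|\partial_ih\|_2^2&\le\frac{ed}2B^{d-1}\Big(\sum_it_i^2\hat g(i)^2\Big)^{1/2},\label{eq:low1}\\
\sum_i\E[(\partial_ih)^2;E_i]&\le\frac d2\Big(\frac9\beta\Big)^d\Big(\sum_i\Pr(E_i)\hat g(i)^2\Big)^{1/2}.\label{eq:low2}
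\end{align}
\end{lemma}
\begin{proof}
Let $A$ contain each question independently with probability $1/d$. For $i\in A$, put $g_i=\E[\partial_ig\mid x_{A^c}]$. Its coefficients are the numbers $\hat g(V)$ with $V\cap A=\{i\}$, so
\[
\sum_{i\in A}\|g_i\|_2^2\le\Var g\le\tfrac14 .
\]
Since $g_i$ has constant sign, $\|g_i\|_1=|\hat g(i)|$.

Put $k_i=g_i^{\le d-1}$. By H\"older's inequality and~\eqref{eq:hyper},
\[
\|k_i\|_2^2=\E[g_ik_i]\le\|g_i\|_{4/3}\,B^{(d-1)/2}\|k_i\|_2 .
\]
Using also $\|g_i\|_{4/3}^2\le\|g_i\|_1\|g_i\|_2$, we get $\|k_i\|_2^2\le B^{d-1}|\hat g(i)|\,\|g_i\|_2$. By Cauchy--Schwarz,
\[
\sum_{i\in A}t_i\|k_i\|_2^2\le\tfrac12B^{d-1}\Big(\sum_it_i^2\hat g(i)^2\Big)^{1/2}.
\]
If $i\in V$ and $|V|\le d$, then $V\cap A=\{i\}$ with probability at least $1/(ed)$. Averaging over $A$ proves~\eqref{eq:low1}.

Next, Cauchy--Schwarz and~\eqref{eq:hyper} give
\[
\E[(\partial_ih)^2;E_i]\le\sqrt{\Pr(E_i)}\,B^{d-1}\|\partial_ih\|_2^2 .
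\]
Apply~\eqref{eq:low1} with $t_i=\sqrt{\Pr(E_i)}$, and note that $B^2=9/\beta\ge e$.
\end{proof}

The next lemma is the standard level-one inequality, with its entropy proof.

\begin{lemma}\label{lem:level1}
If $g$ has constant sign, $a=\E g\ne0$ and $b=\E g^2$, then
\[
\sum_j\hat g(j)^2\le\beta^{-1}a^2\ln(b/a^2).
\]
\end{lemma}
\begin{proof}
Put $\rho=g/a\ge0$, $U=\sum_j\hat\rho(j)^2$ and $Y=2\beta\sum_j\hat\rho(j)\chi_j$. The range of $\chi_j$ has length $1/\sigma_j$, and $\sigma_j^2\ge\beta/2$. Hoeffding's lemma therefore gives $\ln\E e^Y\le\beta U$. The entropy inequality and Jensen's inequality yield
\[
2\beta U=\E[\rho Y]\le\E[\rho\ln\rho]+\ln\E e^Y\le\ln\E\rho^2+\beta U .\qedhere
\]
\end{proof}

We can now show that an interview with little leakage hardly changes the relevance of any question.

\begin{lemma}\label{lem:drift}
If $s$ is unate and $\ell=\leak(T)$, then
\[
\sum_j\Var(s^{(j)})\le\frac4\beta\,\ell\ln\frac e\ell .
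\]
\end{lemma}
\begin{proof}
For an internal node $v$, let $F_v$ be the set of questions other than $i(v)$ that are not fixed in $v$. Applying Lemma~\ref{lem:tree} to $\partial_js$ and $T_j$, and summing over $j$, we get
\begin{equation}\label{eq:drift}
\sum_j\Var(s^{(j)})=\sum_v\Pr(v)\sum_{j\in F_v}\big(\E_v\partial_{i(v)}\partial_js\big)^2 .
\end{equation}
Put $a_v=\E_v\partial_{i(v)}s$, so that $\sum_v\Pr(v)a_v^2=\ell$. If $a_v=0$, then $\partial_{i(v)}s$ vanishes on $v$ by unateness, and $v$ contributes nothing to~\eqref{eq:drift}. We omit these nodes. In particular, we may assume $\ell>0$.

Fix a set $J$ of questions, and consider only the nodes with $i(v)\notin J$. For each of them, put
\[
g_v=\E_v[\partial_{i(v)}s\mid x_J],\qquad b_v=\E_vg_v^2 .
\]
The function $g_v$ depends only on the answers in $J\cap F_v$. It has constant sign and mean $a_v$, and its coefficient on $j\in J\cap F_v$ is $\E_v\partial_{i(v)}\partial_js$. By Lemma~\ref{lem:level1} and $\ln y\le y$,
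\begin{equation}\label{eq:node}
\beta\sum_{j\in J\cap F_v}\big(\E_v\partial_{i(v)}\partial_js\big)^2\le a_v^2\ln\frac{b_v}{a_v^2}\le a_v^2\ln\frac1\ell+\ell\,b_v .
\end{equation}

We claim that $\sum_{v:\,i(v)\notin J}\Pr(v)b_v\le1$. Consider the functions $\psi_v=\mathbf 1_v\,g_v\,\chi_{i(v)}$, which have mean zero. For incomparable nodes, their supports are disjoint. If $u$ is a proper ancestor of $v$, then
\[
\psi_u\psi_v=\mathbf 1_v\,g_u\,g_v\,\chi_{i(u)}\,\chi_{i(v)} .
\]
Only the last factor depends on answer $i(v)$, because $i(v)\notin J$. So the functions $\psi_v$ are orthogonal. Moreover,
\[
\E[s\psi_v]=\Pr(v)\,\E_v[g_v\,\partial_{i(v)}s]=\Pr(v)b_v=\|\psi_v\|_2^2 .
\]
Bessel's inequality gives $\sum_v\|\psi_v\|_2^2\le\Var s\le1$, which proves the claim.

Multiply~\eqref{eq:node} by $\Pr(v)$ and sum over the nodes with $i(v)\notin J$. The right side is at most $\ell\ln(1/\ell)+\ell$. Finally, choose $J$ uniformly at random. Each term of~\eqref{eq:drift} has $i(v)\notin J$ and $j\in J$ with probability $1/4$, and the lemma follows.
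\end{proof}

\subsection{Proof of Theorem~\ref{thm:price}}

Write $\hat s(j)=s^{(j)}+(\hat s(j)-s^{(j)})$. By the triangle inequality, \eqref{eq:asked} and Lemma~\ref{lem:drift},
\[
\sqrt{\cost(T)}=\Big(\sum_j\E[\hat s(j)^2;R_j]\Big)^{1/2}
\le\sqrt\ell+\Big(\sum_j\Var(s^{(j)})\Big)^{1/2}
\le3\sqrt{\frac\ell\beta\ln\frac e\ell}.
\]

For the second inequality, let $h=s^{\le d}$. Conditional expectation is a contraction in $L^2$, so $\ell\le2W_d(s)+2\Var(\E[h\mid T])$. By~\eqref{eq:asked} and Jensen's inequality, the last variance is at most $\sum_i\E[(\partial_ih)^2;R_i]$. Now apply~\eqref{eq:low2} with $E_i=R_i$. \qed

\subsection{Proof of Theorem~\ref{thm:overlap}}

(a) Since $\partial_i\tilde f=\hat f(i)$, the algorithm ensures that $|s^{(i)}|<|\hat f(i)|$ on $R_i$ and that $|\hat f(i)|\le|s^{(i)}|$ on $R_i^c$. By~\eqref{eq:asked},
\[
\leak(T)+\sum_i\Pr(R_i^c)\hat f(i)^2\le\sum_i|\hat f(i)|\,\E|s^{(i)}|=\omega .
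\]
The equality holds because $s^{(i)}$ has constant sign. This proves the leakage bound.

Let $h=f^{\le d}$. By~\eqref{eq:unasked} and~\eqref{eq:low2} with $E_i=R_i^c$,
\[
\E\Var(f\mid T)\le2W_d(f)+2\E\Var(h\mid T)\le2W_d(f)+d(9/\beta)^d\sqrt\omega .
\]
The error bound follows from~\eqref{eq:errvar}.

(b) We have $|\hat f(i)|\le\E[|f^{(i)}|;R_i]+\E[|f^{(i)}|;R_i^c]$. Multiply by $|\hat s(i)|$ and sum over $i$. Cauchy--Schwarz, \eqref{eq:asked} and~\eqref{eq:unasked} give
\[
\omega\le\sqrt{\Var f\cdot\cost(T)}+\sqrt{\E\Var(f\mid T)\cdot\Var s}.
\]
Both $\Var f$ and $\Var s$ are at most $1/4$. Theorem~\ref{thm:price} and~\eqref{eq:errvar} complete the proof.

(c) The leakage bound is~\eqref{eq:budget}. Let $f_C$ and $s_C$ be the restrictions to a leaf $C$. The stopping condition gives
\[
\sum_i\hat f_C(i)^2\le\lambda^2\sum_i\hat s_C(i)^2\le\lambda^2/4 .
\]
Apply~\eqref{eq:low1} to $f_C$ with all $t_i=1$. The left side is at least the variance of $(f_C)^{\le d}$, so
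\[
\Var_Cf\le W_d(f_C)+\tfrac{ed}4B^{d-1}\lambda\le W_d(f_C)+d(9/\beta)^d\lambda .
\]
The restriction of $f^{\le d}$ to $C$ has degree at most $d$. Hence the average of $W_d(f_C)$ over the leaves is at most $W_d(f)$, and~\eqref{eq:errvar} gives the result. \qed

\section{Proof of Proposition~\ref{prop:limits}}

We write $[y]=\min(1,\max(0,y))$, and $|x|$ for the number of \emph{Yes} answers.

\subsection{Optimality of the tradeoff}

A fraction $q$ of the population has the private characteristic and answers \emph{Yes} to everything. Everyone else answers uniformly at random. Only the largest vector has extra mass, so $\mu$ is positively dependent. The function $s$ vanishes except at that vector, so it is increasing.

Let $n$ be odd and large in terms of $q$. Let $f$ equal $4\lambda$ when $|x|>n/2$, and $0$ otherwise. Then $c=2\lambda q(1-q)$.

Let $C$ be the leaf reached by answering \emph{Yes} throughout, and let $j$ be its depth. The probability of the private characteristic in $C$ is
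\[
\pi=\frac{q}{q+(1-q)2^{-j}} .
\]
Suppose that $\pi\le1/3$. Then $j\le\log_2(1/q)$, so
\[
\Pr\nolimits_C(f=0)=(1-\pi)\big(\tfrac12-o(1)\big)\in\big(\tfrac14,\tfrac12\big].
\]
This gives $\err(C)>\lambda$, a contradiction. Hence $\pi>1/3$. Since $\Pr(C)=q/\pi$,
\[
\leak(T)\ge\frac q\pi(\pi-q)^2\ge\frac q3(1-3q)^2\ge\frac q4\ge\frac c{8\lambda}.
\]

\subsection{Necessity of adaptivity}

Take the example of Section~\ref{sec:example} with $m$ pairs and $p=m^{-1/2}$. Let $s$ indicate that some pair has two \emph{Yes} answers. Put $\sigma^2=2mp(1-p)$ and $f=[(|x|-2mp)/\sigma]$.

The function $|x|/\sigma-f$ is increasing, and $\Cov(x_i,s)\le p^2(1-p)$ for each $i$. Therefore
\[
c\le\Cov(|x|,s)/\sigma\le\sigma p\le\sqrt2\,m^{-1/4}.
\]

Suppose that a fixed questionnaire contains at least $m/2$ complete pairs. With probability at least $1-e^{-1/2}$, it finds a pair with two \emph{Yes} answers. Since $\E s\le3/4$, its leakage is at least $(1-e^{-1/2})/16$.

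Otherwise it omits at least $m/2$ questions. Write $(|x|-2mp)/\sigma=U+U'$, where $U$ and $U'$ are the centered contributions of the asked and omitted questions. By Chebyshev's inequality, $|U|\le2$ with probability at least $3/4$. The variable $U'$ is independent of the answers received, and it is asymptotically normal with variance in $[1/4,1]$. So $\Pr(U'\ge3)$ and $\Pr(U'\le-2)$ are bounded away from zero for large $m$. In every leaf with $|U|\le2$, these events give $f=1$ and $f=0$, respectively. Hence the average error is bounded away from zero.

\subsection{Necessity of a restriction on fitness}

We use a random monotone formula, in the spirit of~\cite{Tal}. Arrange $n=r2^{r/4}$ fair independent answers in $r$ rows of equal length. Choose $2^r$ \emph{terms} independently, each consisting of one uniformly random question from each row.

Let $a(x)$ count the terms with no \emph{No} answer, which we call \emph{satisfied}. Let $b(x)$ count the terms with exactly one \emph{No} answer. Put
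\[
f=\mathbf 1_{\{a\ge1\}},\qquad s=\Big[\frac12+\frac{|x|-n/2}{\sqrt n}\Big].
\]
Then $f$ is a score of order $r$, and $\E b=r$ for every choice of the terms.

The sum $\sum_i\hat f(i)$ is the expected number of \emph{No} answers whose change would turn $f$ from $0$ to $1$. It is thus at most $\E b=r$. Also, $|x|/\sqrt n-s$ is increasing, and $\hat s(i)\le1/(2\sqrt n)$. It follows that $c,\omega\le r/(2\sqrt n)\le r2^{-r/8}$.

\paragraph{Choice of the terms.} For large $r$, the terms can be fixed so that:
\begin{enumerate}
\item[(i)] $\Pr(a=1)\ge1/3$;
\item[(ii)] $\E[b;\,b>2r]=o(r)$;
\item[(iii)] for every set $R$ of at most $n/256$ questions, fewer than $n$ terms have at least $r/2$ questions in $R$.
\end{enumerate}
Indeed, for all but an $o(1)$ fraction of the vectors $x$, the proportion of \emph{Yes} answers in every row is within $r^{-2}$ of $1/2$. For such $x$ and random terms, $a(x)$ and $b(x)$ are binomial with means $1+o(1)$ and $(1+o(1))r$. So, jointly over $x$ and the terms, $\Pr(a=1)\to1/e$ and $b/r\to1$ in probability.

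Since $1/e>1/3$, property (i) holds with probability bounded away from zero. Since $\E b=r$, the joint expectation of $b\,\mathbf 1_{\{b>2r\}}$ is $o(r)$. By Markov's inequality, (ii) holds with probability $1-o(1)$.

For (iii), let $\rho_1,\dots,\rho_r$ be the densities of $R$ in the rows. Their average is at most $1/256$. By Markov's inequality and the inequality of arithmetic and geometric means, a term has at least $r/2$ questions in $R$ with probability at most
\[
256^{-r/2}\prod_t(1+255\rho_t)\le8^{-r}.
\]
A union bound over $R$ and over sets of $n$ terms shows that (iii) fails with probability at most $2^n\,2^{rn}\,8^{-rn}=o(1)$.

\paragraph{Short interviews are inaccurate.} Consider an interview that asks at most $n/256$ questions on every branch. Call a term \emph{touched} once $r/2$ of its questions have been asked. At that moment its other $r/2$ answers are still uniform. By (iii), the expected number of terms that are both touched and satisfied is at most $n2^{-r/2}=o(1)$.

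So a fraction at least $1/3-o(1)$ of the vectors $x$ have exactly one satisfied term, with at least $r/2$ of its questions unasked. For each such question $i$, the vectors $x$ and $x'=x^{i\to0}$ reach the same leaf, while $f(x)=1$ and $f(x')=0$. This gives at least $(1/6-o(1))r2^n$ pairs, and each contains a misclassified vector.

Each $x$ lies in at most $r$ pairs, and each $x'$ lies in at most $b(x')$ pairs. By (ii), discarding the pairs with $b(x')>2r$ removes only $o(r)2^n$ of them. Every vector lies in at most $2r$ of the remaining pairs. Hence the average error is at least $1/12-o(1)$.

\paragraph{Private interviews are short.} By the central limit theorem, $\hat s(i)=\Theta(1/\sqrt n)$. By Theorem~\ref{thm:price}, an interview $T$ with leakage $\ell$ asks $O(n\ell\ln(e/\ell))$ questions on average. By Markov's inequality, stopping it after $\lfloor n/256\rfloor$ questions increases its average error by $O(\ell\ln(e/\ell))$. Therefore
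\[
\avg(T)+O\big(\ell\ln(e/\ell)\big)\ge\tfrac1{12}-o(1),
\]
so the average error or the leakage is at least an absolute constant. \qed

\end{document}
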